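# Choosing Generators for Symmetry Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to handle a large symmetry group is to post a lexicographical ordering constraint for each of its generators. Propagating the conjunction of these constraints is known to be NP-hard for particular generating sets. We determine how much can be gained, in the worst case, by choosing the generators well. Let $N$ be the number of variables times the number of values. We prove that every group of variable symmetries, and every group of value symmetries, has an irredundant generating set on which domain consistency takes $N^{O(\log N)}$ time. Under the Exponential Time Hypothesis, no method of choosing and propagating generators achieves $N^{o(\log N)}$. Strong generating sets separate the two types of symmetry. For value symmetries, the same upper bound holds for every base. For variable symmetries, we construct groups on which propagation is NP-hard whichever base and strong generating set are supplied. The upper bounds hold for all orderings of the variables. The lower bounds for variable symmetries use an ordering that is given with the group.

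## 1 Introduction

Symmetric solutions can be removed by requiring an assignment to be lexicographically no larger than each of its images [Crawford et al., 1996]. As a group may be exponentially large, this is often done only for a set of generators [Crawford et al., 1996; Aloul et al., 2002]. Checking an assignment is then easy, but pruning need not be. Katsirelos, Narodytska and Walsh [2009; 2010] proved that enforcing domain consistency on the conjunction of the generator constraints is NP-hard. Their proof uses one generating set, the swaps of neighbouring rows and of neighbouring columns of a matrix.

This hardness is a property of the generators and not of the group. The same group is generated by four elements, and for those we will see that propagation is polynomial. Other groups have no small generating set, so this escape is not always available. Can the hardness result be strengthened so that it holds for *every* generating set of some group? Katsirelos et al. also consider strong generating sets, and we can ask the same question about them.

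We answer both questions. The table gives the cost of propagation for the worst group and the best choice of generators. There are $n$ variables and $d$ values, and $N=nd$. The $N^{\Omega(\log N)}$ bounds assume the Exponential Time Hypothesis. Corollary 1 states the lower bounds precisely.

| | generating sets | strong generating sets |
|---|---|---|
| variable symmetry | $N^{\Theta(\log N)}$ | NP-hard |
| value symmetry | $N^{\Theta(\log N)}$ | $N^{\Theta(\log N)}$ |

NP-hardness therefore cannot be extended to all generating sets, unless NP has quasi-polynomial algorithms. It can be extended to all strong generating sets, even for elementary abelian groups acting on 0/1 variables. The two lower bounds in the first row are for a fixed ordering of the variables. All the other bounds hold for every ordering.

To our knowledge, earlier results on joint propagation take the set of symmetries as given. For value symmetries, propagation is NP-hard [Walsh, 2007] but fixed-parameter tractable in the number of symmetries [Bessiere et al., 2008]. For variable symmetries, van Doornmalen and Hojny [2022] give complete propagators for certain cyclic groups. Januschowski et al. [2010] show that a class of ordering constraints can be searched without failure when variables are assigned in order. Other hardness results and barriers concern breaking the whole group [Luks and Roy, 2004; Narodytska and Walsh, 2013; Anders et al., 2024]. They do not apply to a generating set, whose constraints can be checked in polynomial time.

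## 2 Background

**Constraints.** We have variables $X_1,\ldots,X_n$, whose domains $D(X_i)$ are subsets of a totally ordered set of $d$ values. A constraint is *domain consistent* (DC) iff each value in each domain occurs in a solution of the constraint. Enforcing DC decides whether the constraint has a solution. Conversely, DC can be enforced with $nd$ such satisfiability tests. The domains are arbitrary, since they result from search and from other constraints.

**Symmetry.** For a variable symmetry $\sigma$ or a value symmetry $\theta$, we post respectively

$$[X_1,\ldots,X_n]\le_{\rm lex}[X_{\sigma(1)},\ldots,X_{\sigma(n)}],\qquad [X_1,\ldots,X_n]\le_{\rm lex}[\theta(X_1),\ldots,\theta(X_n)].$$

For a set $S$ of symmetries of one type, $\mathrm{GenLex}(S)$ is the conjunction of these constraints.

Under a complete assignment, a symmetry *ties* at a position if the two sides of its constraint agree there. Its *decision position* is the first position at which it does not tie, or $n+1$ if there is none. At a decision position $p\le n$, it *wins* if the left side is smaller and *loses* otherwise. An assignment satisfies $\mathrm{GenLex}(S)$ iff no member of $S$ loses.

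**Generators.** The *orbits* of a set of permutations are those of the group it generates. A permutation *preserves* a set if it maps the set onto itself. A *base* of a group $\Sigma$ is a list $b_1,b_2,\ldots$ of all the points on which it acts. We write $G_i$ for the subgroup that fixes each of $b_1,\ldots,b_i$, so that $G_0=\Sigma$. A set $S\subseteq\Sigma$ is a *strong generating set* for this base iff $S\cap G_i$ generates $G_i$ for every $i$. A (strong) generating set is *irredundant* iff no proper subset is also one. Computing the $G_i$, testing membership and drawing uniformly random elements all take polynomial time [Seress, 2003].

**Complexity.** The Exponential Time Hypothesis (ETH) implies that 3SAT with $M$ clauses cannot be decided in $2^{o(M)}$ time [Impagliazzo et al., 2001]. Its non-uniform version rules out circuits of that size. Logarithms are to base 2 unless marked otherwise.

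## 3 Choosing generators

We show that random generators are never very hard to propagate. We ignore the trivial case of a group acting on a single point.

**Theorem 1.** *Every group $\Sigma$ of symmetries of $n$ variables has an irredundant generating set $S$ such that, for every ordering of the variables and all domains, DC can be enforced on $\mathrm{GenLex}(S)$ in $(nd)^{O(\log n)}$ time. Given any generators of $\Sigma$, such a set can be found in polynomial time with probability at least $1/2$.*

The proof uses a parameter that can be much smaller than the number of generators.

**Definition 1.** A sequence $\sigma_1,\sigma_2,\ldots$ of permutations is *merging* iff each $\sigma_j$ fails to preserve some orbit of $\{\sigma_1,\ldots,\sigma_{j-1}\}$. The *depth* of $S$ is the length of a longest merging sequence of members of $S$.

**Example 1.** The $n-1$ swaps of neighbouring variables have depth $n-1$. A nonempty set of $n$-cycles has depth 1, however large it is. The row and column symmetries of a matrix are generated by a swap and a rotation of the rows, together with a swap and a rotation of the columns. This set has depth at most 4.

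**Lemma 1.** *If a set $S$ of variable symmetries has depth at most $\lambda$, then DC can be enforced on $\mathrm{GenLex}(S)$ in $(1+|S|(n+1)d)^{\lambda+O(1)}$ time.*

**Proof:** It is enough to decide satisfiability. Suppose there is a solution, and let $a=[a_1,\ldots,a_n]$ be the lexicographically greatest one. We show that $a$ has a short description.

Let $p(\sigma)$ be the decision position of $\sigma$ under $a$. Scan $S$ in order of non-increasing $p$, and keep a symmetry iff it fails to preserve some orbit of those kept so far. The kept symmetries form a merging sequence, so their set $T$ has size at most $\lambda$. Put

$$L_i=\{\sigma\in S: p(\sigma)\ge i\},\qquad T_i=T\cap L_i.$$

As $L_i$ is an initial segment of the scan, $T_i$ and $L_i$ have the same orbits.

The description lists each $\sigma\in T$ with its position $p(\sigma)$ and, if $p(\sigma)\le n$, the value $a_{p(\sigma)}$. From it we recover $a_n,a_{n-1},\ldots,a_1$ in turn. Consider a position $i$ that is not listed. Every member of $T_i$ then ties at positions 1 to $i$. Let $O$ be the orbit of $T_i$ that contains $i$. There are two cases.

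*Case 1: $O$ contains an index greater than $i$.* Take a shortest path from $i$ to such an index $j$, using arcs $l\to\sigma(l)$ with $\sigma\in T_i$. Every arc of the path starts at some $l\le i$, where $a_l=a_{\sigma(l)}$. Hence $a_i=a_j$, and $a_j$ is already known.

*Case 2: $O\subseteq\{1,\ldots,i\}$.* We claim that $a_i=\max D(X_i)$. If not, raise $a_i$ to this maximum and consider any $\sigma\in S$.

- If $\sigma\notin L_i$, it used to win at $p(\sigma)<i$. Up to that position, the left side is unchanged and no entry on the right has decreased. So $\sigma$ still wins.
- If $\sigma\in L_i$ fixes $i$, then $X_i$ is compared only with itself, and the outcome is unchanged.
- If $\sigma\in L_i$ moves $i$, then $j=\sigma^{-1}(i)$ lies in $O$, so $j<i$. Previously $\sigma$ tied at positions 1 to $j$. It still ties before $j$, and it now wins at $j$.

We obtain a greater solution, which is a contradiction. This proves the claim.

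There are at most $(1+|S|(n+1)d)^\lambda$ descriptions. We decode each of them by these rules, and test the result against the domains and the constraints. $\Box$

It remains to find generators of small depth. For $T\subseteq\Sigma$, the *closure* of $T$ is the subgroup of all elements of $\Sigma$ that preserve every orbit of $T$. It contains $T$ and has the same orbits as $T$. Subgroups of this form are called *closed*.

The next lemma shows that few closed subgroups have small index. It combines two known ideas. One is that logarithmically many random elements connect every orbit, an elementary relative of the theorem of Alon and Roichman [1994]. The other is to count tuples by the subgroup they determine [Hall, 1936].

**Lemma 2.** *Let $\Sigma$ act on $n$ points, and let $t=\lceil\log_{4/3}2n\rceil$. Then $\sum_{H\text{ closed}}[\Sigma:H]^{-t}\le 2$.*

**Proof:** Fix a closed subgroup $H$, and draw elements of $H$ uniformly and independently. Call an orbit of the elements drawn so far *unfinished* if it is not an orbit of $H$. The elements that preserve an unfinished orbit form a proper subgroup of $H$. With probability at least $1/2$, the next draw therefore merges it with another unfinished orbit.

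If $u'$ of the $u$ unfinished orbits take part in merges, at most $u-u'/2$ remain. So each draw multiplies their expected number by at most $3/4$. After $t$ draws the expectation is at most $1/2$. With probability at least $1/2$, no orbit is unfinished, and the closure of the draws is $H$.

Now draw $t$ elements from $\Sigma$. They all lie in $H$ with probability $[\Sigma:H]^{-t}$, so their closure is $H$ with probability at least $[\Sigma:H]^{-t}/2$. These events are disjoint for different $H$. $\Box$

**Proof of Theorem 1:** Draw $m=3n^2$ elements of $\Sigma$ uniformly and independently.

First we show that they are likely to generate $\Sigma$. Let $J$ be the index of the subgroup generated so far. If $J>1$, then with probability at least $1/2$ the next draw reduces the index to $J/2$ or less. So each draw multiplies the expectation of $J-1$ by at most $3/4$. The draws fail to generate $\Sigma$ with probability at most

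$$n!\,(3/4)^{3n^2}\le n!\,2^{-n^2}\le 1/8. \tag{1}$$

Next we bound the depth. Take $t$ as in Lemma 2, so that $t\ge5$, and let $s=2\lceil\log m\rceil+1$. The closures of the prefixes of a merging sequence increase strictly. In a merging sequence of length $2t+s$, the first $2t$ elements therefore lie in a closed subgroup of index at least $2^s$. For $2t$ specified distinct draws, this has probability at most

$$\sum_{H\text{ closed},\ [\Sigma:H]\ge2^s}[\Sigma:H]^{-2t}\le 2\cdot2^{-st}.$$

There are at most $m^{2t}$ ways to specify the draws. Such a sequence thus exists with probability at most $2(m^22^{-s})^t\le 2^{1-t}<1/8$.

With probability at least $3/4$, we have a generating set of depth $O(\log n)$. We delete redundant generators one at a time, which cannot increase the depth. The depth does not depend on the ordering of the variables, so Lemma 1 completes the proof. $\Box$

For value symmetries, we can also insist on a strong generating set.

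**Theorem 2.** *For every group of symmetries of $d$ values and every base, there is an irredundant strong generating set $S$ such that, for all orderings of the variables and values and all domains, DC can be enforced on $\mathrm{GenLex}(S)$ in $n\,d^{O(\log d)}$ time. There is also an irredundant generating set with this property. Either can be found in polynomial time with probability at least $1/2$.*

**Proof:** Following Bessiere et al. [2008], we read the assignment with an automaton whose state is the set of symmetries that have tied so far. On reading a value $v$, it rejects if some $\theta$ in the state has $\theta(v)<v$. Otherwise it keeps those with $\theta(v)=v$. Every reachable state has the form

$$S_U=\{\theta\in S:\theta\text{ fixes each value in }U\}.$$

DC can be enforced in time $O(nd)$ times the number of reachable states [Pesant, 2004]. We must therefore bound the number of distinct sets $S_U$.

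For each *level* $i=0,\ldots,d-1$, draw $3d^2$ uniform elements of $G_i$, all independently. Let $S$ consist of these $m=3d^3$ draws. By the calculation in (1), $S$ fails to be a strong generating set with probability at most $d\cdot d!\,2^{-d^2}\le1/4$.

Let $t=\lceil\log dm\rceil+1$, and let $W$ be a set of $t$ values. Call a draw at level $i$ *unlikely for $W$* if the subgroup of $G_i$ fixing each value in $W$ has index at least $2^t$ in $G_i$. This depends only on the level and not on the outcome of the draw. The probability that some $W$ is fixed pointwise by $t$ draws that are unlikely for it is at most

$$d^t m^t2^{-t^2}\le2^{-t}\le1/4.$$

Suppose that neither failure occurs. Write a state as $S_U$ with $U$ minimal under inclusion. For each $u\in U$, some draw $\theta_u$ then moves $u$ and fixes the rest of $U$. These draws are distinct.

We claim that $|U|<2t$. If not, take $2t$ values of $U$, and let $W$ contain the $t$ of them whose draws have the highest levels. Consider the draw for one of the other $t$ values, and let $i$ be its level. Then $\theta_w\in G_i$ for every $w\in W$. When we fix the values of $W$ one at a time inside $G_i$, the element $\theta_w$ shows that fixing $w$ gives a strictly smaller subgroup. The final index is at least $2^t$, so our draw is unlikely for $W$. Yet all $t$ of these draws fix $W$ pointwise, which we excluded.

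Hence there are at most $(d+1)^{2t}=d^{O(\log d)}$ sets $S_U$. Deleting generators cannot increase this number. We can therefore reduce $S$ to an irredundant strong generating set, or further to an irredundant generating set. $\Box$

## 4 Pruning with arbitrary generators

We now show that the logarithmic exponents are necessary, and that Theorem 1 is unlikely to extend to strong generating sets. The difficulty is that the generators are chosen after the group is fixed. Our group therefore contains many copies of each gadget. The reduction inspects the generators and uses the domains to switch on suitable copies.

**Theorem 3.** *For each $r\ge4$, we can construct in $2^{O(r)}$ time an ordered list of $n=2^{\Theta(r)}$ 0/1 variables, and an elementary abelian 2-group $\Sigma_r$ permuting them, with the following property. Let $S$ be any generating set of $\Sigma_r$, and let $\varphi$ be a 3SAT formula with $M$ clauses. Suppose that either*

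*(a) $M\le r\lfloor r/4\rfloor$, or*

*(b) $3M<2^r$ and $S$ is a strong generating set for some given base.*

*Then, in time polynomial in $n+|S|$, we can compute domains under which $\mathrm{GenLex}(S)$ has a solution iff $\varphi$ is satisfiable.*

**Proof:** Let $q=2^r$, and let $F$ be the field with $q$ elements. We also regard $F$ as the vector space $\mathbb F_2^r$. Throughout, "linear" means linear over $\mathbb F_2$. Fix an order on $F\setminus\{0\}$.

**From formulas to graphs.** This first step is standard. Split the clauses into $k$ batches. In case (a), use $k\le r$ batches of at most $\lfloor r/4\rfloor$ clauses. In case (b), use one batch per clause.

The class $V_c$ has a vertex for each way of picking one literal from every clause in batch $c$ without picking two complementary literals. Vertices in different classes are adjacent iff they contain complementary literals. Then $\varphi$ is satisfiable iff some independent set meets every class. If a class is empty, $\varphi$ is unsatisfiable, and we use instead two singleton classes joined by an edge.

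As $r3^{r/4}<2^r$, there are fewer than $q$ vertices in both cases. We name them by distinct elements of $F\setminus\{0\}$, so that all of $V_c$ precedes all of $V_{c+1}$. We write $c(v)$ for the class of $v$.

**The group.** Let $R=4q^{10}$, $m=2rqR$ and $G=\mathbb F_2^m$. We need a small family of hash functions on $G$.

**Property 1.** *We can construct in $q^{O(1)}$ time a list $\mathcal H$ of linear maps $G\to F^3$ such that:*

*(i) given at most $q$ sets, each of $R$ nonzero elements of $G$, some $h\in\mathcal H$ maps each of the sets onto $F^3$;*

*(ii) for every $g\ne0$, some $h\in\mathcal H$ has $h(g)\neq0$.*

We use small-bias spaces [Naor and Naor, 1993; Alon et al., 1992]. For any $\ell$ and $\varepsilon>0$, one can construct in time polynomial in $\ell/\varepsilon$ a list of vectors in $\mathbb F_2^\ell$ such that, for every nonzero linear form $\mu$, the average of $(-1)^\mu$ over the list has absolute value at most $\varepsilon$. By Fourier expansion, any $j$ linearly independent forms then take prescribed values with probability within $\varepsilon$ of $2^{-j}$.

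Take $\ell=3rm$ and $\varepsilon=1/R$, and read each vector as the matrix of a map $h:G\to F^3$. Let $Q=q^3$, let $w\in F^3$, and choose $h$ at random from the list. Distinct nonzero $g,g'\in G$ are linearly independent. Hence $\Pr[h(g)=w]$ is within $\varepsilon$ of $1/Q$, and $\Pr[h(g)=h(g')=w]$ is within $\varepsilon$ of $1/Q^2$. The first estimate gives (ii).

For (i), let $Z$ count the elements of one of the sets that are mapped to $w$. In the expansion of $\mathbb E[(Z-R/Q)^2]$ over pairs of elements, each diagonal term is at most 1, and each other term is at most $\varepsilon+2\varepsilon/Q\le2\varepsilon$. The total is at most $3R$, so $\Pr[Z=0]\le3Q^2/R$. Summing over the sets and over $w$ gives at most $3qQ^3/R=3/4$. This proves Property 1.

We write $h=(h_1,h_2,h_3)$. Let $\Phi$ be the set of all forms $\mu\circ h$, where $h\in\mathcal H$ and $\mu:F^3\to\mathbb F_2$ is linear. It has size $q^{O(1)}$.

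The variables are divided into *blocks*. A block is specified by a linear map $\psi:G\to W$, and has one variable, or *entry*, for each $w\in W$. The element $g$ sends entry $w$ to entry $w+\psi(g)$. Entry 0 is the *head* of the block, and the other entries form its *body*. At the head, $g$ thus compares entry 0 with entry $\psi(g)$.

The reduction makes some blocks *active*. In every other block, all entries are fixed to 0, so that every symmetry ties there. There are four types of block.

**Gadget 1 (vertex).** For each $v\in F\setminus\{0\}$, $h\in\mathcal H$ and $f\in\Phi$, there is a block $B(v,h,f)$ with map

$$\psi(g)=\bigl(h_2(g)+v\,h_1(g),\ f(g)\bigr)\in F\times\mathbb F_2 .$$

When it is active, entry $(v^2,0)$ is an unfixed variable $Y_v$, and entry $(v^2,1)$ is 1. All other entries, including the head, are 0.

**Gadget 2 (edge).** For each $h\in\mathcal H$, there is a block $E(h)$ with map $(h_1,h_2):G\to F^2$. When it is active, entry $(u+v,uv)$ is 0 for each edge $\{u,v\}$. All other entries, including the head, are 1.

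**Gadget 3 (filter).** For each $h\in\mathcal H$, there is a second block $K(h)$ with map $(h_1,h_2)$. When it is active, its head is 0 and all other entries are 1.

**Gadget 4 (test).** For each $v\in F\setminus\{0\}$ and $f\in\Phi$, there is a block $C(v,f)$ with map $f:G\to\mathbb F_2$. When it is active, its head is 1 and its other entry is 0.

The variables are ordered as follows:

1. the heads of all vertex blocks;
2. the heads of all edge blocks;
3. the heads of all filter blocks;
4. for each $v\in F\setminus\{0\}$ in turn, the bodies of the blocks $B(v,\cdot,\cdot)$, with entry $(z,0)$ before entry $(z,1)$, and then the blocks $C(v,\cdot)$, each with its head first;
5. the bodies of the edge and filter blocks.

There are $q^{\Theta(1)}$ variables. By Property 1(ii), every nonzero $g$ moves some test block. We may therefore identify $G$ with the resulting permutation group $\Sigma_r$. The group and the ordering depend only on $r$. The next property is immediate from the four maps.

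**Property 2.** *The subgroup fixing a variable is the kernel of the map $\psi$ of its block. It has index at most $q^2$ in $G$, and every bit of $\psi$ is a form in $\Phi$.*

**Finding structure in the generators.** A *ladder of length $k$* for $S$ consists of a map $h\in\mathcal H$ and forms $f_1,\ldots,f_k\in\Phi$ that satisfy two conditions. We write $\pi=(h_1,h_2)$.

- **(L1)** For each $c\le k$, some $s\in S$ has $\pi(s)=0$, $f_1(s)=\cdots=f_{c-1}(s)=0$ and $f_c(s)=1$.
- **(L2)** For each $w\in F^2$, some $s\in S$ has $\pi(s)=w$ and $f_1(s)=\cdots=f_k(s)=0$.

Dropping the last forms of a ladder gives a shorter ladder.

**Property 3.** *Every generating set has a ladder of length $r$.*

A generating set has at least $m\ge R$ nonzero elements. By Property 1, some $h$ maps it onto $F^3$. Take $f_1,\ldots,f_r$ to be the bits of $h_3$. Every combination of values of $\pi,f_1,\ldots,f_r$ then occurs in $S$.

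**Property 4.** *Every strong generating set, for any base, has a ladder of length $q-1$.*

The chain $G_0\supseteq G_1\supseteq\cdots$ descends from order $2^m$ to order 1. By Property 2, each step has index at most $2^{2r}$. So $G_{i-1}\ne G_i$ for at least $m/(2r)=qR$ steps $i$. At each such step, pick a member of $S$ in $G_{i-1}\setminus G_i$. One exists because $S\cap G_{i-1}$ generates $G_{i-1}$. The picked elements are distinct and nonzero.

Cut the first $qR$ of them, in order, into sets $T_1,\ldots,T_q$ of size $R$. Choose an $h$ that maps each of these onto $F^3$. For $c<q$, choose $s_c\in T_c$ with $h(s_c)=0$, and let $i$ be the step at which it was picked. Since $s_c$ moves the variable $b_i$, some bit $f_c$ of the map of that variable's block has $f_c(s_c)=1$. By Property 2, $f_c\in\Phi$.

All elements picked at later steps fix $b_i$. Hence $f_c$ vanishes on $T_{c+1},\ldots,T_q$. The elements $s_c$ now give (L1), and the set $T_q$ gives (L2). This proves Property 4.

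In both properties, the ladder can be found in polynomial time by trying each $h\in\mathcal H$.

**Complete construction.** Take a ladder of length $k$, using Property 3 in case (a) and Property 4 in case (b). Activate $E(h)$ and $K(h)$. For each vertex $v$, activate $B(v,h,f_{c(v)})$. For each class $V_c$, activate $C(v,f_c)$, where $v$ is the last vertex of $V_c$.

The only unfixed variables are the $Y_v$. An assignment therefore corresponds to a set of vertices $I=\{v:Y_v=0\}$. We determine exactly which elements of $G$ lose.

**Property 5.** *Suppose $\pi(g)\ne0$. Then $g$ loses iff $\pi(g)=(u+v,uv)$ for an edge $\{u,v\}\subseteq I$ with $f_{c(u)}(g)=f_{c(v)}(g)=0$.*

Write $\pi(g)=(\alpha,\beta)$. The heads of the vertex blocks are 0, so $g$ cannot lose there. At the head of the active block of a vertex $w$, it reads entry $(\beta+w\alpha,\ f_{c(w)}(g))$. This entry is 1 iff

$$w^2+\alpha w+\beta=0\quad\text{and}\quad\bigl(f_{c(w)}(g)=1\ \text{ or }\ w\notin I\bigr).$$

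Suppose first that $(\alpha,\beta)$ is not the point of an edge. If $g$ has not already won, it ties at the head of $E(h)$ and wins at the head of $K(h)$.

Suppose instead that $(\alpha,\beta)=(u+v,uv)$ for an edge $\{u,v\}$. The roots of the quadratic are exactly $u$ and $v$. So $g$ ties at all vertex heads iff $u,v\in I$ and $f_{c(u)}(g)=f_{c(v)}(g)=0$. In that event it loses at the head of $E(h)$. Otherwise it has already won.

**Property 6.** *Suppose $\pi(g)=0$. If $f_c(g)=0$ for all $c\le k$, then $g$ does not lose. Otherwise, let $c$ be least with $f_c(g)=1$. Then $g$ loses iff $I\cap V_c=\emptyset$.*

Here $g$ fixes every entry of $E(h)$ and $K(h)$. In an active vertex block, it either fixes every entry or swaps $(z,0)$ with $(z,1)$ for every $z$. Entries $(0,0)$ and $(0,1)$ are both 0, so $g$ ties throughout parts 1 to 3 of the ordering. If all $f_c(g)$ are 0, it fixes every entry of every active block and ties everywhere.

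Otherwise, $g$ fixes every entry of the active blocks of the classes before $c$. In the body of the active block of $v\in V_c$, it ties throughout if $Y_v=1$. If $Y_v=0$, the first difference in this body is at entry $(v^2,0)$, where 0 is compared with 1. So $g$ wins if $I$ meets $V_c$. If not, it reaches the active test block of class $c$ before the body of any later active vertex block, and loses there.

We can now finish the proof. If $I$ is independent and meets every class, Properties 5 and 6 show that no element of $G$ loses. If $I$ misses a class, (L1) and Property 6 give a member of $S$ that loses. If $I$ contains an edge, so do (L2) and Property 5. The solutions of $\mathrm{GenLex}(S)$ are thus exactly the independent sets that meet every class. $\Box$

The same abstract group gives the lower bound for value symmetries. This time we need no particular ordering.

**Theorem 4.** *For each $r\ge4$, we can construct in $2^{O(r)}$ time an elementary abelian 2-group permuting $d=2^{\Theta(r)}$ values, with the following property. Take $n=4^r$ variables, any orderings of the variables and values, any generating set $S$, and any 3SAT formula $\varphi$ with at most $r\lfloor r/4\rfloor$ clauses. Then, in time polynomial in $d+|S|$, we can compute domains under which $\mathrm{GenLex}(S)$ has a solution iff $\varphi$ is satisfiable.*

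**Proof:** We reuse $G$, $\mathcal H$, $\Phi$ and the graph from case (a) above. There is a pair of values for each $f\in\Phi$, and $g$ swaps this pair iff $f(g)=1$. By Property 1(ii), the action is faithful. Call the smaller value of the pair $f^-$ and the larger $f^+$. A symmetry can only win or tie at a variable with value $f^-$. It can only lose or tie at one with value $f^+$.

Choose an $h$ that maps $S$ onto $F^3$, and let $z_1,\ldots,z_r$ be the bits of $h_3$. There are $q$ linear forms $F\to\mathbb F_2$, so we can give each vertex $v$ its own form $\mu_v$. Put

$$f_v=z_{c(v)}+\mu_v\circ h_1\in\Phi .$$

For $c\le k$, the $c$th variable has domain $\{f_v^-:v\in V_c\}$. These variables are followed by one for each edge $\{u,v\}$, with domain

$$\{f_w^+ : w\in (V_{c(u)}\cup V_{c(v)})\setminus\{u,v\}\}.$$

This uses at most $q^2$ variables. The remaining ones are fixed to some value $f^-$, at which nothing loses.

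An assignment to the first $k$ variables selects a vertex $v_c$ in each class. No generator loses at these positions. Those that tie at all of them form the set

$$L=\{s\in S: z_c(s)=\mu_{v_c}(h_1(s))\text{ for all }c\le k\}.$$

As $h$ maps $S$ onto $F^3$, we have $h_1(L)=F$. For $w\in V_c$ and $s\in L$, we have $f_w(s)=(\mu_w+\mu_{v_c})(h_1(s))$. Hence $f_w$ vanishes on $L$ iff $w=v_c$.

No member of $L$ can win at an edge variable. The constraint therefore holds iff all of $L$ ties at every edge variable. This happens iff each edge variable takes a value $f_w^+$ with $w$ selected. The variable for $\{u,v\}$ has such a value iff $u$ and $v$ are not both selected. So the selection extends to a solution iff it is an independent set. $\Box$

We now state the consequences. A *method* is a deterministic algorithm with two stages. Given generators of a group and the orderings, it first chooses a generating set $S$. Given domains, it then enforces DC on $\mathrm{GenLex}(S)$. We count the time of both stages, and assume that the input generators number $N^{O(1)}$.

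**Corollary 1.**

*(i) Under ETH, no method runs in $N^{o(\log N)}$ time, either for variable symmetries of 0/1 variables or for value symmetries.*

*(ii) Unless $\mathrm P=\mathrm{NP}$, no method for variable symmetries of 0/1 variables that chooses a base and a strong generating set runs in polynomial time.*

*Suppose instead that the first stage has unlimited time but must output a set of polynomial size. Then (i) holds under non-uniform ETH, and (ii) holds unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

**Proof:** Let $\varphi$ have $M$ clauses. For (i), take the least $r\ge4$ with $r\lfloor r/4\rfloor\ge M$, so that $N=2^{O(\sqrt M)}$. Construct the group of Theorem 3 or 4, let the method choose $S$, compute the domains and enforce DC. This decides $\varphi$ in $N^{o(\log N)}=2^{o(M)}$ time.

For (ii), take the least $r\ge4$ with $2^r>3M$, so that $N=M^{O(1)}$, and use Theorem 3(b) in the same way.

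In both cases, the group and the orderings depend only on $M$. The output of the first stage can therefore be supplied as advice, which gives the last statement. $\Box$

## 5 Conclusions

The cost of pruning with generator symmetries depends on which generators are used. Every group of variable or value symmetries has an irredundant generating set that can be propagated in quasi-polynomial time. Under ETH, this bound is optimal up to the constant in the exponent. Requiring a strong generating set leaves the bound unchanged for value symmetries. For variable symmetries with a given ordering, it can make NP-hardness unavoidable.

Our upper bounds concern only the cost of propagation. Random generators may eliminate much less symmetry than carefully designed ones, and it would be useful to understand this trade-off. We also leave open whether variable symmetries can always be propagated in polynomial time when the ordering of the variables is chosen together with the generators.
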